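# Detectability Margin versus Computation in Resilient Interval Observer Synthesis for Bounded-Jacobian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational cost of resilient state estimation and attack reconstruction for discrete-time systems with nonlinear dynamics and observations, bounded noise and known entrywise Jacobian bounds. Suppose that the system has $n$ states, and that the class defined by its Jacobian bounds remains strongly detectable over a horizon $N$ when the bounds are widened by a factor $\lambda\ge1$. We bound the cost from both sides in terms of $\kappa=nN/\lambda$. Given the detectability constants, a branching observer built from linear programs is input-to-state stable under arbitrary attack signals. Its cost per step is $\exp(\tilde O(\kappa^2))$ times a polynomial, and is polynomial when $\lambda\ge50nN$. Conversely, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator of any kind handles all systems with $\lambda\ge n^{1-\varepsilon}N$, for any fixed $\varepsilon>0$. If factoring has no polynomial-size circuits, unlimited offline design does not help. Under the randomized exponential time hypothesis, a cost of $\exp(o(\kappa^{1/4}))$ times a polynomial is impossible.

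## I. Introduction

A resilient interval observer encloses the state of a system, together with the false data injected into its actuators and sensors, without any model of the attack signal. Tractable designs for nonlinear systems rest on sufficient conditions computed from Jacobian bounds. When such a condition fails, the measurements may be inadequate, the design may be conservative, or the estimation problem may itself be intractable. It is therefore important to know how much detectability a tractable observer needs.

*Literature review.* For linear systems, the existence of unknown input observers is settled by strong detectability conditions [1]. Khajenejad, Jin, Dinh and Yong [2] treated nonlinear dynamics and observations by cancelling the attack with auxiliary states and computing gains from semi-definite programs. Their conditions are sufficient only. With nonlinear observations, their error dynamics also contain an outer-approximation term that does not vanish with the noise. Later designs add gains and coordinate transformations [3] or distribute the observer [4]. Subdivision reduces conservatism at the price of more computation [5], [6]. These works do not quantify that exchange against detectability.

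Secure state reconstruction is NP-hard for linear systems when the attacked sensors are unknown [7]. Here the attack locations are known, so that difficulty is absent. Testing whether an interval matrix is regular is also NP-hard [8], while a spectral test is accurate to a factor of the order of the dimension [9]. Zhang [10] studied this factor through Ball's plank theorem [11]. Hardness of a test, however, does not exclude an efficient estimator that simply works whenever the tested property holds.

*Contributions.* We measure detectability by the factor $\lambda$ by which the Jacobian bounds can be widened. Without computational constraints, $\lambda=1$ is necessary and sufficient for uniform stability over the class (Proposition 3).

- Theorem 1 gives an observer for every $\lambda\ge1$. For polynomially bounded system constants, it is polynomial when $\lambda\ge50nN$, quasi-polynomial when $\lambda=nN/\mathrm{polylog}(nN)$, and subexponential in $nN$ when $\lambda\ge(nN)^{1/2+\varepsilon}$.
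- Theorem 2 shows, under standard complexity assumptions, that polynomial time requires a margin of nearly $nN$. It applies to all estimators, including those that certify nothing. Its non-uniform version covers any polynomial-size observer designed or trained offline.
- The hard systems can be chosen to remain detectable under *every* finite widening, with a horizon that depends on the widening (Proposition 5).

Several tools are borrowed. The trees in Section IV and the covering argument based on them come from online learning [12], [13]. Applying a plank argument to orthogonal random variables is in the spirit of [14]. The product variables in Lemma 3 are those of [15].

## II. Preliminaries

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is a vector of ones. Inequalities and $|\cdot|$ are entrywise. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The notation $\tilde O$ hides logarithmic factors, which are specified in Theorem 1.

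We need the Euclidean form of Ball's theorem, and we reproduce his argument for completeness.

**Proposition 1** (Ball [11]). *Let $Y\in\mathbb R^{t\times t}$ satisfy $Y_{ii}\ge1$ for all $i$, and let $o\in\mathbb R^t$. Then there is $x$ with $\|x\|_2^2\le t$ and $|Yx+o|\ge\mathbf 1$.*

*Proof.* Minimize $\|\Theta Y\|_*$ over positive matrices $\Theta=\mathrm{diag}(\theta_i)$ of determinant one. A minimizer exists because $\|\Theta Y\|_*\ge\sum_i\theta_i$. Write $\Theta Y=SU^\top$ with $S\succeq0$ and $U$ orthogonal. No row of $S$ vanishes, so $S_{ii}>0$. For every positive diagonal $D$ of determinant one,
$$\operatorname{tr}S\le\|DS\|_*\le\|DS^{1/2}\|_F\|S^{1/2}\|_F .$$
Taking $D_{ii}^2$ proportional to $1/S_{ii}$ shows that the arithmetic mean of the $S_{ii}$ is at most their geometric mean. They are therefore equal, and we rescale $\Theta$ so that $S_{ii}=1$. By Cauchy–Schwarz, $\theta_i^2\le(SU^\top)_{ii}^2\le(USU^\top)_{ii}$, so $\sum_i\theta_i^2\le t$.

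Among the vectors $u$ with $u_i=\pm\theta_i$, maximize $u^\top Su+2u^\top\Theta o$. Comparison with a single sign change gives $|(Su)_i+\theta_io_i|\ge\theta_i$. Take $x=Uu$. ∎

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, 3-SAT on $v$ variables has no bounded-error algorithm running in time $O(2^{cv})$.

**Proposition 2.** *Consider randomized algorithms that find, with probability at least $2/3$, the solution of every uniquely satisfiable Boolean formula.*

*(a) If one runs in polynomial time, then $\mathsf{NP}=\mathsf{RP}$ [16].*

*(b) Under rETH, none runs in time $2^{o(m)}$ on 3-CNF formulas with $m$ variables and clauses in total.*

Part (b) combines the isolation theorem of [17] with the sparsification lemma of [18], which creates no new solutions.

## III. Problem Formulation

***System Assumptions.*** Consider
$$x_{k+1}=f_k(x_k)+Gd_k+w_k,\qquad y_k=h_k(x_k)+Hd_k+v_k, \tag{1}$$
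where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$ and $\|w_k\|,\|v_k\|\le\delta$ for a known $\delta>0$. The initial state lies in a known interval with half-widths at most $r_0$. The dependence on $k$ accommodates known inputs.

**Assumption 1.** There are known matrices $A,C$ and $\Delta_f,\Delta_h\ge0$ such that, for all $k,x,x'$,
$$\begin{aligned}|f_k(x)-f_k(x')-A(x-x')|&\le\Delta_f|x-x'|,\\ |h_k(x)-h_k(x')-C(x-x')|&\le\Delta_h|x-x'|.\end{aligned}$$

For differentiable maps, this says that the Jacobians lie in $A\pm\Delta_f$ and $C\pm\Delta_h$. Let $\mathcal J_\lambda$ be the class of systems (1) that satisfy Assumption 1 with radii $\lambda\Delta_f$ and $\lambda\Delta_h$. In statements about running time, all data are rational and $f_k,h_k$ can be evaluated at rational points in polynomial time.

***Unknown Input (or Attack) Signal Assumptions.*** The matrices $G$ and $H$ are known. The sequence $d_k\in\mathbb R^p$ is arbitrary and may be unbounded.

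**Definition 1** (Resilient Interval Observer, cf. [2]). A *resilient interval framer* uses $y_0,\dots,y_k$ to return intervals containing $x_k$ and $d_{k-1}$, for each $k\ge1$. Let $r_k$ be their largest half-width. The framer is input-to-state stable (ISS), and is called a *resilient interval observer*, if $r_k\le\beta(r_0,k)+\alpha(\delta)$ for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$.

**Definition 2** (Strong Detectability). Let $N\ge1$ be an integer and let $\gamma\ge1$. The class $\mathcal J_\lambda$ is *$(N,\gamma)$-detectable* if, for all $T\in[N]$ and $\eta\ge0$, the inequalities
$$\begin{aligned}|e_{k+1}-Ae_k-Ga_k|&\le\lambda\Delta_f|e_k|+\eta\mathbf 1,&&0\le k<T,\\ |Ce_k+Ha_k|&\le\lambda\Delta_h|e_k|+\eta\mathbf 1,&&0\le k\le T,\end{aligned}\tag{2}$$
imply $\|(e_T,a_{T-1})\|\le\gamma(\|e_0\|+\eta)$ and, when $T=N$, also $\|e_N\|\le\|e_0\|/20+\gamma\eta$.

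Here $e_k$ and $a_k$ represent differences of states and of attacks. Any other contraction factor in $(0,1)$ would change $N$ by at most a constant factor.

**Proposition 3.** *The systems in $\mathcal J_1$ admit resilient interval observers with common $\beta$ and $\alpha$ if and only if $\mathcal J_1$ is $(N,\gamma)$-detectable for some $N$ and $\gamma$.*

*Proof.* Sufficiency follows from the stability part of Theorem 1 with $\lambda=1$.

For necessity, let (2) hold with $\lambda=1$ and, without loss of generality, $\eta>0$. Row by row, as in [19], choose $A_k\in A\pm\Delta_f$ and $C_k\in C\pm\Delta_h$ such that $e_{k+1}-A_ke_k-Ga_k$ and $C_ke_k+Ha_k$ have norm at most $\eta$. Both $(e,a)$ and $(-e,-a)$ are then zero-output trajectories of one linear system in $\mathcal J_1$. Hence
$$\|(e_T,a_{T-1})\|\le\beta(\|e_0\|,T)+\alpha(\eta).$$
Choose $\eta_0>0$ and $N$ with $\alpha(\eta_0)\le1/40$ and $\beta(1,N)\le1/40$. Applying the last inequality after dividing $(e,a,\eta)$ by $\|e_0\|+\eta/\eta_0$ gives both bounds of Definition 2. ∎

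**Assumption 2.** The class $\mathcal J_\lambda$ is $(N,\gamma)$-detectable for known $\lambda\ge1$, $N$ and $\gamma$.

The true system belongs to $\mathcal J_1$, so $\lambda$ is a margin. We set $\kappa\triangleq nN/\lambda$.

**Problem 1.** Under Assumptions 1 and 2, determine how much computation resilient estimation requires as a function of the margin.

## IV. Resilient Interval Observer Design

The observer encloses a window of states in boxes and relaxes the model linearly on each box. It subdivides a box only when few pieces suffice to halve many coordinates at once. We will show that a box admitting no such subdivision already gives an accurate estimate.

### A. Interval Framer Design

At time $k\ge1$, let $k_0$ be the largest multiple of $N$ strictly below $k$. Put $T=k-k_0$ and shift time so that $k_0=0$. An interval for $x_0$ is available, with midpoint $\hat x$ and half-widths at most $r$.

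Collect the unknowns in $z=(x_0,\dots,x_T,d_0,\dots,d_T)$, with true value $z^*$. Let $Xz$ denote the first $\nu\triangleq n(T+1)$ coordinates. The constraint $\|x_0-\hat x\|\le r$ and the noise bounds in (1) take the form
$$|Lz+\psi(Xz)|\le b,\qquad\text{where}\quad|\psi(c)-\psi(c')|\le\Delta|c-c'|.$$
The matrix $L$ contains the linear parts, while $\psi$ contains the remainders and the data. The vector $b$ equals $r$ on the first $n$ rows, where $\Delta$ vanishes, and $\delta$ elsewhere.

Call the coordinates of $x_0,\dots,x_T,d_0,\dots,d_{T-1}$ *targets*. When $T=N$, call those of $x_N$ *terminal*. Suppose that $|Le|\le\lambda\Delta|Xe|+b'$, where $b'$ equals $r'$ on the first $n$ rows and $\eta$ elsewhere. Then Assumption 2 gives
$$|e_\iota|\le\gamma(r'+\eta)\ \text{ for targets }\iota,\qquad|e_\iota|\le r'/20+\gamma\eta\ \text{ for terminal }\iota. \tag{3}$$

To a box with center $c\in\mathbb R^\nu$ and half-widths $\rho>0$ we associate the polyhedron
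$$P(c,\rho)=\{z:\ |Xz-c|\le\rho,\ \ |Lz+\psi(c)|\le\Delta\rho+b\}.$$
If the box contains $Xz^*$, then $z^*\in P(c,\rho)$. Every target is bounded on $P(c,\rho)$, because (3) makes it vanish on recession directions.

**Definition 3** (Cuts and Depth). Fix $P=P(c,\rho)$ and $J\subseteq[\nu]$. A *cut* is a pair $(j,a)$ with $j\in J$ and $a\in c_j+(\rho_j/2)\mathbb Z$. Its two *sides* are $\{z_j\le a\}$ and $\{z_j\ge a+\rho_j/2\}$. A *$J$-tree* in $Q\subseteq P$ is a complete binary tree with a cut at each inner node, such that $Q$ meets the intersection of the sides chosen along every root-to-leaf path. Let $D_J(Q)$ be the largest depth of such a tree, with $D_J(\emptyset)=-1$.

At most four cuts per coordinate have both sides meeting $P$, and no cut can repeat on a path. Thus a path contains at most four cuts per coordinate. For a polyhedron $Q$, recursion over the root cut decides whether $D_J(Q)\ge d$, and finds a tree if so, with at most $(8\nu)^d$ linear feasibility problems.

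**Lemma 1.** *If $D_J(Q)=d\ge0$, then $XQ$ is covered by at most $(2\nu+1)^d$ boxes whose half-widths are $\rho_j/2$ for $j\in J$ and $\rho_j$ otherwise. For a polyhedron $Q$, they can be found with $\nu^{O(d+1)}$ linear programs.*

*Proof.* For $j\in J$, let $a_j$ be the largest grid point with $D_J(Q\cap\{z_j\le a_j\})<d$. Then $Q\cap\{z_j\le a_j+\rho_j/2\}$ has depth $d$. Hence $Q\cap\{z_j\ge a_j+\rho_j\}$ has depth less than $d$, since otherwise $Q$ would have depth $d+1$.

The box with sides $[a_j,a_j+\rho_j]$ for $j\in J$, and the other sides unchanged, thus leaves uncovered only $2|J|$ sets of smaller depth. Induction on $d$ gives the count. At most five grid points need to be tested for each $a_j$. ∎

The design parameters are
$$q=\lceil\log_2(960\gamma^2(1+\|\Delta\|))\rceil,\qquad \mu=\begin{cases}0,&\lambda\ge25\nu,\\ 6250\,\nu\ln(2\nu)/\lambda^2,&\text{otherwise.}\end{cases}$$

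A *round* starts from one box that contains $Xz^*$ and has all half-widths equal to $\bar\rho$. A coordinate of a box is *active* if its half-width exceeds $2^{-q}\bar\rho$. Each box is processed as follows.

1. Discard the box if its polyhedron $P$ is empty. Otherwise, let $J$ be its set of active coordinates, and give each of them a *load* of zero.
2. If $J$ is empty, declare the box *final*.
3. Otherwise, if $D_J(P)\le\mu|J|$, replace the box by those of Lemma 1 and process each of them.
4. Otherwise, find a $J$-tree of depth $\lfloor\mu|J|\rfloor+1$. Add to the load of each $j$ the mean number of cuts in coordinate $j$ on a uniformly random path. Remove from $J$ every coordinate with load at least one, and return to Step 2.

By construction, $z^*$ belongs to the polyhedron of some final box.

Set $\rho_{\min}=40\gamma(r+\delta)$. Since $|Lz^*|\le\Delta|Xz^*|+|\psi(0)|+b$, inequality (3) gives
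$$\|Xz^*\|\le2\gamma(\|\psi(0)\|+r+\delta).$$
The first round uses center zero and the least $\bar\rho\in\{\rho_{\min},2\rho_{\min},4\rho_{\min},\dots\}$ above this bound.

After a round with $\bar\rho>\rho_{\min}$, take any point of a final polyhedron and round its state part to the grid $(\bar\rho/4)\mathbb Z^\nu$. Start a new round there, with half-width $\bar\rho/2$. After the round with $\bar\rho=\rho_{\min}$, return the interval hull of the final polyhedra in the coordinates of $x_T$ and $d_{T-1}$, rounded outward to multiples of $\delta/2$.

### B. ISS and Computational Cost

The next lemma turns the trees collected in Step 4 into a vector that is large in every active coordinate. Such a vector absorbs the relaxation error into the widened Jacobian bounds.

**Lemma 2.** *Let $P$ be the polyhedron of a final box, and let $W_\iota=\max_{z\in P}|z_\iota-z^*_\iota|$. Then*
$$\begin{aligned}W_\iota&\le5\gamma(r+\delta)+\bar\rho/(160\gamma)&&\text{for targets }\iota,\\ W_\iota&\le r/4+5\gamma\delta+\bar\rho/(160\gamma)&&\text{for terminal }\iota.\end{aligned}\tag{4}$$

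*Proof.* Choose $z^0\in P$ attaining $W_\iota$, and put $e^0=z^0-z^*$. Since $|Lz^0+\psi(Xz^0)|\le2\Delta\rho+b$,
$$|Le^0|\le\Delta|Xe^0|+2\Delta\rho+2b. \tag{5}$$
Assume first that the box has active coordinates, and let $K$ be the number of trees found for it.

*Number of trees.* We claim that
$$s\triangleq\sqrt{\nu K}\le\lambda/25. \tag{6}$$
If $\mu=0$, each tree removes one coordinate. Thus $K\le\nu$, and (6) follows.

If $\mu>0$, consider $\Psi=\sum_{j\in J}(5-\mathrm{load}_j)$, which lies in $(4|J|,5|J|]$ while $J$ is nonempty. A tree adds at most four to any load, and its depth to the total load. It therefore lowers $\Psi$ by at least its depth, which exceeds $\mu\Psi/5$. Hence $K\le5\nu$ and
$$K\le1+(5/\mu)\ln(2\nu).$$
The existence of a tree forces $\mu<4$, and so $\lambda^2>1250\nu$. Consequently $625\nu K\le625\nu+\lambda^2/2\le\lambda^2$.

*A vector that is large in every active coordinate.* Choose one of the $K$ trees uniformly, and follow a path with independent uniform signs $\epsilon_1,\epsilon_2,\dots$, where $+1$ selects the upper side. Let $z\in P$ be a point lying on all the chosen sides. Let $j_t$ be the coordinate of the $t$-th cut, and define
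$$\varphi_j=\sum_t\epsilon_t\,\mathbb 1\{j_t=j\},\qquad p_j=\mathrm{load}_j/K\ge1/K$$
for active $j$. Each cut is determined before its sign is drawn, and $z$ is at least $\rho_j/4$ from the midpoint of each cut in coordinate $j$. Therefore
$$\mathbb E\varphi_j=0,\qquad\mathbb E\varphi_i\varphi_j=p_j\mathbb 1\{i=j\},\qquad\mathbb Ez_j\varphi_j\ge p_j\rho_j/4 .$$
Apply Proposition 1 on the active coordinates, with
$$Y_{ij}=\frac{4\,\mathbb Ez_i\varphi_j}{\rho_ip_j},\qquad o_i=\frac{8se^0_i}{\rho_i}.$$
For the resulting vector $x$, put
$$\varphi=\frac1s\sum_j\frac{x_j\varphi_j}{p_j},\qquad e'=\tfrac12\mathbb E[z\varphi],\qquad e=e^0+e'.$$
For active $i$ we have $e_i=\rho_i(Yx+o)_i/(8s)$, and hence
$$\rho_i\le8s|e_i|. \tag{7}$$
Moreover, $\mathbb E\varphi=0$ and $\mathbb E\varphi^2\le K\|x\|_2^2/s^2\le1$. Constants may thus be subtracted from $z$ inside the expectation, and $\mathbb E|\varphi|\le1$. This yields
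$$|Xe'|\le\rho/2,\qquad|Le'|\le(\Delta\rho+b)/2,\qquad|e'_\iota|\le W_\iota/2. \tag{8}$$

*Application of detectability.* Combining (5)–(8) and using $1+24s\le\lambda$, we obtain
$$|Le|\le\Delta|Xe|+3\Delta\rho+\tfrac52b\le\lambda\Delta|Xe|+3\cdot2^{-q}\bar\rho\,\Delta\mathbf 1+\tfrac52b$$
and $W_\iota\le2|e_\iota|$. If no coordinate is active, both conclusions hold with $e=e^0$.

Now use (3) with $r'=5r/2$ and $\eta=5\delta/2+3\cdot2^{-q}\bar\rho\|\Delta\|$. The choice of $q$ gives (4). ∎

**Theorem 1** (Margin–Computation Trade-off). *Under Assumptions 1 and 2, the proposed framer is a resilient interval observer, with*
$$r_k\le6\gamma\,2^{-\lfloor(k-1)/N\rfloor}r_0+78\gamma^2\delta .$$
*Let $\Gamma=2nN\gamma(1+\|\Delta_f\|+\|\Delta_h\|)$. Each step takes time*
$$\exp\!\big(O(\kappa^2\log^3\Gamma)\big)$$
*times a polynomial in $N$ and the bit length of the data of that step. If $\lambda\ge50nN$, no branching occurs and the time is polynomial.*

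*Proof.* Since $\bar\rho\ge\rho_{\min}$, Lemma 2 places the state part of every final polyhedron within $\bar\rho/4$ of $Xz^*$. Thus each new round starts from a box containing $Xz^*$, and the returned intervals are correct.

In the last round, $\bar\rho/(160\gamma)=(r+\delta)/4$. After rounding, (4) bounds all returned half-widths by $6\gamma(r+\delta)$, and the terminal ones by $r/2+6\gamma\delta$. The state half-widths at time $jN$ are therefore at most $2^{-j}r_0+12\gamma\delta$, and the ISS bound follows.

A subdivision halves $|J|$ coordinates and creates at most $(2\nu+1)^{\mu|J|}$ boxes. At most $\nu q$ halvings occur along any branch. A round thus processes at most $(\nu q+1)(2\nu+1)^{\mu\nu q}$ boxes, each with $\nu^{O(\mu\nu+1)}$ linear programs. Since $\nu\le2nN$, we have $\mu\nu=O(\kappa^2\log\nu)$, while $q=O(\log\Gamma)$.

The number of rounds is $O(\log(2+\|\psi(0)\|/\delta))$. All centers lie on dyadic refinements of $\rho_{\min}\mathbb Z^\nu$, so the linear programs have polynomial size. Finally, $\lambda\ge50nN$ implies $\mu=0$. ∎

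## V. Computational Limits of Resilient Estimation

We now encode the inversion of an arbitrary injective circuit in a system whose margin can be made as large as desired.

### A. From Circuits to Linear Measurements

**Lemma 3.** *Let $F$ be an injective Boolean circuit with $m$ inputs and NAND gates in total. In polynomial time one can construct an integer matrix $B$, with $M=\Theta(m^2)$ columns, at most $M$ rows and $\|B\|\le7$, such that:*

*(i) $Bv\ne0$ for every nonzero $v\in\{-1,0,1\}^M$;*

*(ii) each input $w$ extends in polynomial time to a vector $s(w)\in\{0,1\}^M$, and $Bs(w)$ consists of known constants and the bits of $F(w)$.*

*Proof.* For bits $a,b,c$, the relation $c=\mathrm{NAND}(a,b)$ holds exactly when $a+b+2c-t=2$ for some bit $t$, which is then unique. Collect the wires and these slack bits in $u$. The computations of $F$ are then the Boolean solutions of $B_0u=2\cdot\mathbf 1$, where $\|B_0\|\le5$.

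For each ordered pair $(i,j)$, add the bit $u_{ij}=u_iu_j$ and the four bits
$$u_j-u_{ij},\qquad u_i-u_{ij},\qquad u_i+u_j-u_{ij},\qquad u_i+u_j-2u_{ij}. \tag{9}$$
The rows of $B$ are:

- the homogeneous linear relations that define the bits (9);
- the forms $B_0u$;
- for each $j$, the forms $B_0(u_{ij})_i-2u_j\mathbf 1$;
- the output wires.

This gives (ii) and the size bounds.

For (i), consider a kernel vector with entries in $\{-1,0,1\}$, and keep the same names for its coordinates. If $u=0$, the last form in (9) forces every $u_{ij}$ to vanish, so the vector is zero.

Otherwise, after a change of sign, $u_j=1$ for some $j$. Put $u'_i=u_{ij}$ and $u''_i=u_{ij}-u_i$. By (9), each of $u'_i$, $1-u'_i$, $u''_i$ and $1-u''_i$ lies in $\{-1,0,1\}$. Thus $u'$ and $u''$ are Boolean. The kernel equations give $B_0u'=B_0u''=2\cdot\mathbf 1$. Since $u'-u''=u$, these are distinct computations with the same output, which contradicts injectivity. ∎

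### B. Hard Systems with a Large Margin

Let $g(t)=\operatorname{dist}(t,\mathbb Z)$. Fix an integer $R\ge100$, and let $\tau$ range over the multiples of $1/R$ in $[-1,1]$.

The *attacked system* has state coordinates $x_j$ and $x_{ij\tau}$, for $i,j\in[M]$. It has $f=0$, $H=0$, $d_k\in\mathbb R^M$ and
$$(Gd)_j=d_j,\qquad(Gd)_{ij\tau}=d_i-\tau d_j .$$
Its observations are
$$B(x_j)_{j\in[M]}\qquad\text{and}\qquad g(\tau)x_j-g(x_{ij\tau}). \tag{10}$$
Each nonlinear sensor has linear part $g(\tau)x_j$, and Jacobian radius one in the coordinate $x_{ij\tau}$. Note that $l\le n\le4RM^2$.

**Proposition 4.** *For the attacked system, $\mathcal J_\lambda$ is $(1,1201\lambda)$-detectable whenever $1\le\lambda\le R/100$. For $s\in\{0,1\}^M$, the constant attack $d_k=s$ gives the noise-free output $y_k=(Bs,0)$ for all $k\ge1$.*

*Proof.* The second claim follows from $g(s_i-\tau s_j)=s_jg(\tau)$.

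For the first, let (2) hold and write $a=a_0$, so that $\|e_1-Ga\|\le\eta$. Let $U=\|a\|$ be attained at coordinate $j$, and suppose that $U>600\lambda\eta$. For each $i$, choose $\tau$ within $1/(2R)$ of $a_i/a_j$. The sensor $(i,j,\tau)$ gives
$$g(\tau)(U-\eta)\le\lambda\big(U/(2R)+\eta\big)+\eta ,$$
and hence $g(\tau)<1/100$.

It follows that $a/a_j$ is within $1/50$ of some $v\in\{-1,0,1\}^M$ with $v_j=1$. The linear sensors give $\|Ba\|\le8\eta$, so $\|Bv\|\le7/50+8/600<1$. Since $Bv$ is integral, it vanishes, contrary to Lemma 3. Therefore $U\le600\lambda\eta$ and $\|e_1\|\le2U+\eta$. ∎

This construction obtains its margin from many sensors. The next one also obtains margin from time, by sweeping the ratio $\tau$ with a rotation.

Fix integers $R\ge3$ and $N\ge1$. The base state $z$ consists of blocks $z_j=(\xi_j,\zeta_j)\in\mathbb C^2\cong\mathbb R^4$, for $0\le j\le M$. Block $z_0$ serves as a clock. Let $\mathcal R_t$ act on every block by $(\xi,\zeta)\mapsto(e^{\mathrm it}\xi,e^{3\mathrm it}\zeta)$, and put
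$$\theta=2\arctan\frac2{RN},\qquad\text{so that}\qquad e^{\mathrm i\theta}=\frac{RN+2\mathrm i}{RN-2\mathrm i},\qquad\frac\pi{RN}\le\theta\le\frac4{RN}.$$
We use four triples of real linear functionals on a block.

| Type | $\ell_0$ | $\ell_1$ | $\ell_2$ |
|---|---|---|---|
| 1 | $\operatorname{Re}(\zeta-\xi)$ | $0$ | $\operatorname{Im}\xi$ |
| 2 | $\operatorname{Im}(\zeta-\xi)$ | $0$ | $\operatorname{Im}\xi$ |
| 3 | $\operatorname{Im}\xi$ | $\operatorname{Im}\xi$ | $2\operatorname{Im}\xi$ |
| 4 | $\operatorname{Im}(\zeta-\xi)$ | $\operatorname{Re}\xi$ | $-\operatorname{Im}\xi$ |

For each type, each $i,j\in[M]$ and each integer $0\le r<R$, write $z'=\mathcal R_{rN\theta}z$ and append a state coordinate
$$\chi=\ell_1(z'_i)+\ell_2(z'_j).$$
This defines a linear lifting $x=Ez$. Let $\Pi$ be the projection onto the base state.

The *rotating system* has $f(x)=E\mathcal R_\theta\Pi x$, $\Delta_f=0$ and no attack. It measures $z_0$ and $B(\xi_j)_{j\in[M]}$. For each appended coordinate, it also measures
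$$\ell_0(z'_j)-\operatorname{sat}_{3D}\big(\ell_0(z'_0)\big),\qquad D=\min\{|\chi|,\,|\chi-\ell_1(z'_0)|\}, \tag{11}$$
where $\operatorname{sat}_a$ is the projection onto $[-a,a]$. The linear part of (11) is $\ell_0(z'_j)$. Its Jacobian radius is three in $\chi$ and in the four clock coordinates. The system is rational and time-invariant, with $l\le n\le12RM^2$, and $n$ does not depend on $N$.

**Proposition 5.** *There are absolute constants $c_0,C_0>0$ such that, for the rotating system:*

*(i) $\mathcal J_\lambda$ is $(N,C_0\lambda N)$-detectable whenever $1\le\lambda\le c_0RN$;*

*(ii) for every $\lambda\ge1$, $\mathcal J_\lambda$ is $(N',\gamma')$-detectable for some $N',\gamma'$;*

*(iii) for $s\in\{0,1\}^M$ and $s_0=1$, the noise-free trajectory with blocks $s_j(e^{\mathrm ik\theta},e^{3\mathrm ik\theta})$ stays in $[-3,3]^n$, and its output consists of the clock, $e^{\mathrm ik\theta}Bs$, and zeros.*

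*Proof.* We begin with (iii). The bound on the state is immediate from the table. If $s_j=0$, then $D=0$ and (11) vanishes. If $s_j=1$, then
$$D\ge\min\{|\ell_2|,\,|\ell_2+\ell_1|,\,|\ell_2-\ell_1|\},$$
with the functionals evaluated at $z'_0=(e^{\mathrm it},e^{3\mathrm it})$. It suffices to check that $|\ell_0|\le3D$.

For types 1–3, we have $D\ge|\sin t|$ and $|\ell_0|\le2|\sin t|$. For type 4,
$$\ell_0=\sin3t-\sin t=2\sin t\,(\cos t-\sin t)(\cos t+\sin t).$$
Here $D$ is at least the smallest modulus of the three trigonometric factors, and the product of any two moduli is at most $\sqrt2$. This proves (iii).

For (i), let (2) hold, and put $z=\Pi e_0$ and $z(t)=\mathcal R_tz$. All constants in $O(\cdot)$ below are absolute. Rotations preserve moduli, so
$$e_k=Ez(k\theta)+O(N\eta),\qquad1\le k\le T. \tag{12}$$
This gives the first bound in Definition 2.

Now let $T=N$. The clock sensors bound the clock part of each $e_k$ by $\eta$. Thus (11) and (12) give
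$$|\ell_0(z_j(t))|\le3\lambda\,|\ell_1(z_i(t))+\ell_2(z_j(t))|+O(\lambda N\eta)$$
at $t=\theta,2\theta,\dots,RN\theta$. These phases are $4/(RN)$-dense modulo $\pi$, and $z(t+\pi)=-z(t)$. Let $Z$ be the largest modulus of an entry of $z_1,\dots,z_M$. These blocks move at speed $O(Z)$. Hence, for every real $t$ and every type,
$$\ell_1(z_i(t))+\ell_2(z_j(t))=0\ \Longrightarrow\ |\ell_0(z_j(t))|\le\sigma\triangleq C_1\lambda\Big(\frac Z{RN}+N\eta\Big), \tag{13}$$
where $C_1\ge1$ is an absolute constant.

Types 1 and 2 show that $|\zeta_j(t)-\xi_j(t)|\le2\sigma$ whenever $\xi_j(t)$ is real. Hence $Z\le U+2\sigma$, where $U=\max_{j\in[M]}|\xi_j|$. Suppose that $U>0$ and that $\sigma/U$ is below a sufficiently small absolute constant. Choose $j$ attaining $U$, and shift $t$ so that $\xi_j=U$. Then $|\zeta_j-U|\le2\sigma$. Fix $i$ and write $\xi_i=a+\mathrm ib$.

For type 3, the premise of (13) holds at $t=-\arg(\xi_i+2U)$, where $|\sin t|\ge|b|/(3U)$. Thus $|b|\le3\sigma$.

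For type 4, it holds at $t=\arctan\tau$, where $\tau=a/(U+b)\in[-2,2]$. There (13) gives
$$\frac{2|\tau(1-\tau^2)|}{(1+\tau^2)^{3/2}}=|\sin3t-\sin t|\le\frac{3\sigma}U .$$
So $\tau$, and hence $\xi_i/U$, is within $O(\sigma/U)$ of $\{-1,0,1\}$.

Consequently, $(\xi_i/U)_{i\in[M]}$ is within $O(\sigma/U)$ of some $v\in\{-1,0,1\}^M$ with $v_j=1$. The linear sensors give $\|Bv\|=O(\sigma/U)<1$, which contradicts Lemma 3.

We conclude that $Z=O(\sigma)$. For $\lambda\le c_0RN$ with $c_0$ small, this implies $Z=O(\lambda N\eta)$. Together with (12) and the clock sensors, it gives $\|e_N\|=O(\lambda N\eta)$, which proves (i).

For (ii), note that $e^{\mathrm i\theta}$ is a Gaussian rational other than $\pm1,\pm\mathrm i$, so it is not a root of unity. Choose $N'$ such that $\theta,\dots,N'\theta$ are $(4c_0/\lambda)$-dense modulo $\pi$. Then repeat the argument using only the sensors with $r=0$. ∎

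### C. Lower Bounds for All Estimators

**Definition 4** (Estimator). An *estimator* receives the system, its Jacobian bounds, the constants $\lambda,N,\gamma$ and the initial interval. It reads noise-free outputs $y_0,\dots,y_k$, for some $k\ge1$ of its choice. With probability at least $2/3$, it returns $\hat x$ with $\|\hat x-x_k\|<1/4$. Its running time includes design and reading time.

This asks for much less than an observer. Consider an ISS observer with polynomial design time, cost per step and settling time, and with at most exponential noise gain. Running it with an exponentially small $\delta$ gives a polynomial-time estimator. When $x_0$ is known, the settling time is irrelevant.

**Theorem 2** (Computational Limits). *Fix $\varepsilon\in(0,1)$ and a polynomially bounded horizon $N=N(n)$, computable in time polynomial in $n$. Consider time-invariant systems with $l\le n$, linear $f$ and explicit piecewise linear $h$, for which $\mathcal J_\lambda$ is $(N,O(\lambda N))$-detectable.*

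*(i) Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator handles all such systems with $\lambda\ge n^{1-\varepsilon}N$.*

*(ii) There is a fixed, explicit sequence of such systems, with $\lambda\ge n^{1-\varepsilon}N$, that has no estimator implemented by polynomial-size circuits unless integer factoring has polynomial-size circuits.*

*(iii) Under rETH, no estimator for these systems runs in time $\exp(o(\kappa^{1/4}))$ times a polynomial. Moreover, for each integer $c\ge1$, none runs in time $\exp(O(\log^cn))$ on those of polynomial description length with $\kappa\le\log^{5c}n$.*

*For $N=1$, these statements hold with $x_0=0$ known and attacks in $\{0,1\}^p$. For every $N$, they hold for attack-free systems with $x_0\in[-3,3]^n$ that remain detectable under every finite widening.*

*Proof.* Given an injective circuit $F$ of size $m$, construct $B$ by Lemma 3. Then construct either the attacked system, with $N=1$ and $\lambda=R/100$, or the rotating system, with $\lambda=c_0RN$ and $c_0$ rational. In both cases,
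$$R\le n=O(Rm^4),\qquad\kappa=\Theta(m^4),$$
and the construction takes time polynomial in $n$.

By Propositions 4 and 5, the outputs of the trajectory that encodes $s(w)$ can be computed from $F(w)$ alone. An estimate with error below $1/4$ reveals $s(w)$: round $\hat x_j$ in the first case and $|\hat\xi_j|$ in the second. Thus an estimator inverts $F$, with polynomial overhead.

Take $R=(Cm^4)^{\lceil1/\varepsilon\rceil}$ with a large integer constant $C$. Then $n$ is polynomial in $m$ and $\kappa\le n^\varepsilon$, that is, $\lambda\ge n^{1-\varepsilon}N$.

**Case (i).** For a uniquely satisfiable formula, let $F(w)=(1,0,\dots,0)$ if $w$ satisfies it, and $F(w)=(0,w)$ otherwise. This circuit is injective and has size linear in the formula. Inverting it at $(1,0,\dots,0)$ finds the solution, so Proposition 2(a) applies.

**Case (ii).** We use the standard construction of injective maps from unique witnesses [20]. For each bit length, let $F(a,w)=(a,1,0,\dots,0)$ if $w$ is the canonical encoding of the sorted prime factorization of $a$. Let $F(a,w)=(a,0,w)$ otherwise. These circuits are injective and have polynomial size, by [21]. The resulting system depends only on the bit length, and the integer $a$ enters only through the measurements. Polynomial-size estimators would therefore factor all integers of that length.

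**Case (iii).** Apply the reduction of Case (i) to 3-CNF formulas. The first running time becomes $2^{o(m)}$, contrary to Proposition 2(b). For the second, take instead $R=2^{\lceil m^{0.9/c}\rceil}$. Then $\log n=\Theta(m^{0.9/c})$, so $\kappa\le\log^{5c}n$ for large $m$. The total time is $\exp(O(m^{0.9}))$, which is again a contradiction. ∎

The hard attacks are cheap to generate. If $F$ is an injective one-way function, the attacker draws $w$ at random and injects $s(w)$. By the reduction above, every efficient estimator then succeeds only with negligible probability. Replacing $h(x)$ by $Sh(x/S)$, for any $S>0$, preserves the Jacobian bounds and scales both the attack and the error by $S$.

The hard trajectories are also bounded. Hence, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time design can always eliminate a noise-independent error term such as the one in [2], even for bounded trajectories and a nearly linear margin.

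## VI. Illustrative Example

A small instance of (10) shows where the margin and the difficulty come from. Take $B=\begin{bmatrix}1&2&4\end{bmatrix}$, which has no nonzero kernel vector in $\{-1,0,1\}^3$. Let $R\ge100$ be divisible by four.

The attack change $a=(2,-1,0)$ is invisible to the linear sensor. It also leaves $d_2+d_1/2$ unchanged. Sensor $(2,1,-1/2)$ therefore changes by exactly $g(1/2)a_1=1$, however large the Lipschitz constant of its nonlinearity may be.

For $a=(4,0,-1)$, both the linear part and the argument of that sensor change by two, so an admissible nonlinearity could mask the change. This time sensor $(3,1,-1/4)$ has an unchanged argument and detects it.

Every error direction is thus exposed by some sensor, but which sensor can be trusted depends on the unknown direction. Increasing $R$ raises both $\lambda=R/100$ and $n=18R+12$, while $\kappa$ stays bounded. Increasing the number of columns of $B$ raises $\kappa$, and with it the size of the search problems that can be encoded.

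## VII. Conclusion

This paper related the cost of resilient estimation for bounded-Jacobian systems to the ratio $\kappa=nN/\lambda$. Given the detectability constants, an ISS input and state interval observer was obtained at a cost of $\exp(\tilde O(\kappa^2))$ times a polynomial per step. A margin of $50nN$ suffices for polynomial time, whereas $n^{1-\varepsilon}N$ does not unless $\mathsf{NP}=\mathsf{RP}$. Under rETH, exponential dependence on a power of $\kappa$ is unavoidable.

The best such power lies between $1/4$ and $2$ and remains open. The constants of the observer were not optimized, and no $\mathcal H_\infty$ optimality is claimed. The lower bounds concern constructed systems, so identifying physical structures that avoid them is a natural subject for future work.
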